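# Curvature-free federated averaging on Riemannian manifolds with smooth sample losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated learning on a manifold has to average locally trained models. Existing guarantees either depend on geometric constants, such as curvature, injectivity radius or tube width, or do not allow several clients to take several local steps. We remove both limitations when the sample losses have Riemannian Hessians bounded by $L$, gradient noise and heterogeneity are bounded, and the total local stepsize is a small multiple of $1/L$. On every complete Riemannian manifold, local SGD followed by a Fréchet mean or one Karcher step satisfies the standard Euclidean nonconvex bound for FedAvg, with partial participation, linear speedup and absolute constants. The same bound holds for the projection rules RFedProj and RFedRL on products of Stiefel manifolds, in all dimensions and without a tube condition. On Hadamard manifolds with geodesically convex sample losses, Fréchet averaging satisfies the Euclidean convex bound over $T$ rounds, provided the local steps are proximal or have stepsize at most $1/(LT)$. These results rest on a geometric theorem: along gradients of smooth functions, logarithms and Fréchet means are nearly linear on any complete manifold. A counterexample shows that smoothness of the samples cannot be weakened to smoothness of the client objectives.

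Keywords: federated learning, Riemannian optimization, Fréchet mean, curvature-free bounds

## 1. Introduction

### 1.1. Motivation

In FedAvg [1], a server sends its model to $k$ out of $n$ clients, each client takes $\tau$ stochastic gradient steps, and the server averages the results. The Euclidean analysis [2, 3] rests on linearity: the averaged model is one large minibatch step plus a small drift.

On a manifold, the natural averages are the Fréchet mean and its one-step Karcher approximation. Their output involves $\tau$ nested exponential maps followed by a logarithm, and each of these operations distorts the computation. Pautrel, Bouchard, Ginolhac and Mian [4] identify this accumulation as the obstacle to analysing multiple local steps. They avoid it on compact submanifolds with two projection rules, RFedProj and RFedRL. Their guarantee resembles the Euclidean one, but its stepsize and constants depend on the width of a tubular neighborhood and on a bound for the gradients. They leave non-compact spaces, such as symmetric positive definite (SPD) matrices, open.

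Behind this lies a basic question: *does the geometry of the parameter space slow down federated averaging at all?* One would expect so, since the logarithm is discontinuous at the cut locus and Fréchet means can be non-unique and unstable. We show that for smooth sample losses the Euclidean bounds survive unchanged. Clients move only along gradients of functions with bounded Hessian, and the existence of such a function forces the manifold to be nearly flat along its gradient.

### 1.2. Related work

Li and Ma [5] introduced Karcher-step aggregation. Their analysis, and that of its private extension [6], covers either one local step or one client per round. Gradient-stream aggregation [7] allows both $\tau>1$ and $k>1$ by averaging gradients instead of models. It assumes that the iterates stay in a compact, totally retractive region, and its constants depend on the manifold. Projection methods [8, 4, 9] require a compact submanifold and depend on its proximal smoothness radius. In decentralized optimization, Nguyen and Uribe [10] analyse exact Fréchet averaging after each gradient step. They assume two-sided curvature bounds, bounded gradients, and a domain smaller than the injectivity radius.

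Curvature-free bounds are known in other settings. These include centralized nonconvex gradient descent [11], strongly monotone games [12], proximal splitting in Hadamard spaces [13], and distributed online learning with horospherically convex losses [14] or with proximal steps (see Table II of [10]). The usual geodesically convex bounds for Riemannian SGD contain a curvature factor [15]. To our knowledge, no curvature-free linear speedup was known for averaging locally trained models.

Several ideas in our proofs have precedents. The principle that functions with small Hessian force an approximate Euclidean factor is that of Cheeger and Colding [16], whose theorem assumes a lower Ricci bound. With pointwise Hessian bounds we need no such assumption, and the classical completion of the square from the calculus of variations suffices. The halving argument in Lemma 4.12 is in the spirit of stochastic sewing [17]. Restrictions that smoothness imposes on functions on hyperbolic space appear in [18].

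### 1.3. Contributions

We analyse existing algorithms. Table 1 compares the guarantees.

Table 1: Guarantees for Riemannian federated and decentralized methods.

| Work | Manifold | Aggregation | $\tau>1$ and $k>1$ | Geometry in the bound |
|---|---|---|---|---|
| [5, 6] | General | Karcher step | No | – |
| [7] | General | Gradients | Yes | Retraction constants |
| [8, 4, 9] | Compact submanifold | Projection | Yes | Tube width |
| [10] | Small convex domain | Fréchet mean | No | Curvature, diameter |
| Ours (smooth samples) | Any complete | Fréchet mean, Karcher step | Yes | None |
| Ours (smooth samples) | Stiefel products | Projection | Yes | None |

The federated guarantees below assume $L$-smooth sample losses, bounded noise and heterogeneity, and a total local stepsize $O(1/L)$.

- **Linearization without curvature bounds** (Theorem 4.7). On any complete manifold, logarithms and Fréchet means of points reached along smooth gradients obey the Euclidean formulas. The relative error is proportional to the Hessian bound.

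- **The Euclidean nonconvex rate** (Theorem 4.5). Fréchet and Karcher aggregation on any complete manifold, and RFedProj and RFedRL on Stiefel products, satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\lesssim \frac{L\Delta}{T}+\sqrt{\frac{L\Delta V}{T}}+\Big(\frac{L\Delta\sqrt W}{T}\Big)^{2/3}.$$
Here $\Delta$ is the initial gap, $V=O(1/k)$ is the variance of one round, and $W$ measures client drift.

- **The Euclidean convex rate** (Theorem 4.6). On Hadamard manifolds, including SPD matrices, Fréchet aggregation converges globally for convex sample losses, with linear speedup and no curvature factor. The local steps must be proximal, or explicit with stepsize at most $1/(LT)$.

- **Necessity of smooth samples** (Proposition 4.8). If only the client objectives are smooth, geodesic local SGD with Fréchet or Karcher aggregation has no speedup in $k$ that is uniform over manifolds.

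Throughout, $a\lesssim b$ and $a=O(b)$ hide absolute numerical constants only.

## 2. Riemannian geometry background

**Logarithms and means.** Let $\mathcal M$ be a connected, complete, smooth, finite-dimensional Riemannian manifold without boundary, with distance $d$. We write $\operatorname{Log}_xy$ for *any* vector $v$ with $\operatorname{Exp}_xv=y$ and $\|v\|=d(x,y)$. A Fréchet mean of $y_1,\dots,y_k$ is *any* global minimizer of $\sum_id(\cdot,y_i)^2$. Both exist by the Hopf–Rinow theorem. Non-unique choices are made arbitrarily and measurably.

**Smooth functions and their flows.** We write $\nabla$ for the Riemannian gradient. A function $u$ is *$\lambda$-smooth* if it is $C^2$ and $\|\operatorname{Hess}u\|_{\rm op}\le\lambda$ everywhere. Integrating along geodesics gives
$$\big|\|\nabla u(x)\|-\|\nabla u(y)\|\big|\le\lambda\, d(x,y),\qquad u(\operatorname{Exp}_xv)\le u(x)+\langle\nabla u(x),v\rangle+\tfrac\lambda2\|v\|^2.\tag{1}$$

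Let $\Phi_u^t$ be the flow of $+\nabla u$, and put $\Phi_u=\Phi_u^1$. Along a flow line, both $\nabla u$ and $\mathrm D\Phi_u^t[\xi]$ solve the covariant equation $J'=\operatorname{Hess}u[J]$. This equation contains no curvature term. Hence the flow exists for all times and
$$\|\nabla u(\Phi_u^tx)\|\le e^{\lambda|t|}\|\nabla u(x)\|,\qquad \|\mathrm D\Phi_u^t\|_{\rm op}\le e^{\lambda|t|}.\tag{2}$$
In particular, $d(x,\Phi_ux)\le e^\lambda\|\nabla u(x)\|$, and $\Phi_u^{\pm1}$ is $e^\lambda$-Lipschitz.

**Hadamard manifolds.** If $\mathcal M$ is simply connected and has nonpositive curvature, logarithms and Fréchet means are unique. With $m$ the mean of $y_1,\dots,y_k$, the comparison and variance inequalities [19] state that, for all $x,y,z$,
$$\|\operatorname{Log}_xy-\operatorname{Log}_xz\|\le d(y,z),\qquad d(m,z)^2\le\frac1k\sum_i\big(d(y_i,z)^2-d(y_i,m)^2\big).\tag{3}$$

**Example: Stiefel products.** Let $\mathrm{St}(N,N')=\{X\in\mathbb R^{N\times N'}:X^\top X=I\}$. A *Stiefel product* is a finite product of such manifolds and a Euclidean space, with the Frobenius metric. If it is disconnected, we keep the component of the initial point. The network in [4] has such a parameter space.

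On a Stiefel block, the tangent projector is $P_X(E)=E-X\operatorname{sym}(X^\top E)$ and the projection $\mathcal P$ is the polar factor. Both are the identity on the Euclidean block. We write $|A|$ for the largest spectral norm of a Stiefel block of $A$.

## 3. Riemannian federated learning framework

### 3.1. Problem formulation

The goal is to minimize
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z),\qquad x\in\mathcal M.\tag{4}$$

### 3.2. Federated training protocol

In round $t$, the server draws a uniformly random set $S_t$ of $k$ distinct clients. Each of them starts from $x_t$, takes $\tau$ steps with stepsize $\eta$, and returns its last point $y_i$.

For one step, client $i$ averages $B$ fresh sample losses into a function $\hat f$ and sets $w=-\eta\hat f$. It then moves from $p$ to
$$\begin{aligned}
p^+&=\operatorname{Exp}_p(\nabla w(p))&&\text{(geodesic step)},&&\text{(5a)}\\
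p^+&\in\arg\min\big(\tfrac12d(p,\cdot)^2-w\big)&&\text{(proximal step)},&&\text{(5b)}\\
p^+&=\mathcal P(p+\nabla w(p))&&\text{(projected step, on Stiefel products)}.&&\text{(5c)}
\end{aligned}$$
Clients keep no state and use no drift correction. We write $\alpha=\eta\tau$.

### 3.3. Server aggregation strategies

With sums over $i\in S_t$, the four rules are
$$\begin{aligned}
x_{t+1}&\in\arg\min\textstyle\sum_id(\cdot,y_i)^2&&\text{(Fréchet mean)},&&\text{(6a)}\\
x_{t+1}&=\operatorname{Exp}_{x_t}\big(\tfrac1k\textstyle\sum_i\operatorname{Log}_{x_t}y_i\big)&&\text{(Karcher step [5])},&&\text{(6b)}\\
x_{t+1}&=\mathcal P\big(\tfrac1k\textstyle\sum_iy_i\big)&&\text{(RFedProj [4])},&&\text{(6c)}\\
x_{t+1}&=\mathcal P\big(x_t+\tfrac1k\textstyle\sum_iP_{x_t}(y_i-x_t)\big)&&\text{(RFedRL [4])}.&&\text{(6d)}
\end{aligned}$$

## 4. Convergence analysis

### 4.1. Assumptions

**Assumption 4.1 (Smooth samples).** Every $f_i(\cdot;z)$ is $L$-smooth.

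**Assumption 4.2 (Stochastic gradients).** For all $i$ and $x$, the gradient $\nabla f_i(x;z)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_{\rm sg}^2$. All samples and client draws are independent.

**Assumption 4.3 (Heterogeneity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.4 (Lower bound).** The infimum $F_\star$ of $F$ is finite, and $F(x_0)-F_\star\le\Delta$.

The functions $f_i$ and $F$ are then $L$-smooth as well. In [4], smoothness is required only of the $f_i$. The two requirements coincide when clients use exact gradients, and Assumption 4.1 holds for some $L$ for any finite set of $C^2$ losses on a compact manifold. We define
$$V=\frac{n-k}{k(n-1)}\sigma^2+\frac{\sigma_{\rm sg}^2}{k\tau B},\qquad W=\sigma^2+\frac{\sigma_{\rm sg}^2}{\tau B},\tag{7}$$
where the first term of $V$ is zero if $n=1$.

### 4.2. Main results

In the next two theorems, $c_0>0$ is an absolute constant.

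**Theorem 4.5 (Nonconvex rate).** *Let Assumptions 4.1–4.4 hold and let $\alpha\le c_0/L$. Consider either of the following settings.*

*(i) $\mathcal M$ is any complete manifold, the steps are (5a) or (5b), and the rule is (6a) or (6b).*

*(ii) $\mathcal M$ is a Stiefel product, the steps are (5c), and the rule is any of (6a)–(6d).*

*Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\lesssim\frac{\Delta}{\alpha T}+\alpha LV+\alpha^2L^2W.\tag{8}$$
*For $\alpha=\min\{c_0/L,\ (\Delta/(LVT))^{1/2},\ (\Delta/(L^2WT))^{1/3}\}$, the right side is*
$$O\Big(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta V}{T}}+\Big(\frac{L\Delta\sqrt W}{T}\Big)^{2/3}\Big).\tag{9}$$

**Theorem 4.6 (Convex rate).** *Let $\mathcal M$ be a Hadamard manifold and let Assumptions 4.1–4.3 hold. Suppose that every sample loss is geodesically convex and that $F$ has a minimizer $x_\star$. Put $R=d(x_0,x_\star)$. Use rule (6a) with $\alpha\le c_0/L$, and either proximal steps or geodesic steps with $\eta LT\le1$. Then*
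$$\frac1T\sum_{t<T}\mathbb E[F(x_t)-F_\star]\lesssim\frac{R^2}{\alpha T}+\alpha V+\alpha^2LW.\tag{10}$$
*For $\alpha=\min\{c_0/L,\ R/\sqrt{VT},\ (R^2/(LWT))^{1/3}\}$, the right side is*
$$O\Big(\frac{LR^2}{T}+R\sqrt{\frac VT}+\Big(\frac{LWR^4}{T^2}\Big)^{1/3}\Big).$$

These are the terms of the standard Euclidean bounds for FedAvg [2, 3]. The leading terms decay as $1/\sqrt{kT}$, which is the linear speedup. The condition $\eta LT\le1$ means $\tau\ge\alpha LT$, so it can be met at any $\alpha$ by taking more local steps, without more communication.

Both theorems come from the following deterministic statement.

**Theorem 4.7 (Linearization).** *Let $\mathcal M$ be any complete manifold. Let $h_1,\dots,h_k$ be $\lambda$-smooth with $\lambda\le1/8$, and let $\bar h$ be their average. For points $x,y_1,\dots,y_k$, put*
$$r_i=d(y_i,\Phi_{h_i}x)+\lambda\|\nabla h_i(x)\|,\qquad r^2=\frac1k\sum_ir_i^2.$$
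*Then, for every choice of logarithms:*

*(a) $\|\operatorname{Log}_xy_i-\nabla h_i(x)\|\lesssim r_i$;*

*(b) every Fréchet mean $m$ of the $y_i$ satisfies $\|\operatorname{Log}_xm-\nabla\bar h(x)\|\lesssim r$.*

The points $y_i$ may lie far beyond the injectivity radius at $x$. The last result, proved in Section 5.3, shows why Assumption 4.1 concerns the samples.

**Proposition 4.8 (Smooth objectives do not suffice).** *Fix $L,\Delta,\sigma_{\rm sg}>0$, a stepsize $\eta\le1/L$, and any $n,k,\tau,T$. Let $B=1$. There are a compact manifold and identical clients, with an $L$-smooth objective and satisfying Assumptions 4.2–4.4, such that steps (5a) with rule (6a) or (6b) always give*
$$\|\nabla F(x_t)\|^2\gtrsim\min\Big\{L\Delta,\ \sigma_{\rm sg}\sqrt{\frac{L\Delta}{\tau T}}\Big\}\qquad\text{for all }t<T.$$

### 4.3. Proofs

Comparing one geodesic with another brings in curvature through the Jacobi equation. We therefore compare every curve with a gradient flow, which is controlled by (2).

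#### 4.3.1. Linearization

For a $C^1$ curve $\gamma:[0,1]\to\mathcal M$, define its *defect*
$$D_u(\gamma)=\Big(\int_0^1\|\gamma'-\nabla u(\gamma)\|^2\,dt\Big)^{1/2}.$$

**Lemma 4.9 (Tracking a flow).** *Let $u$ be $\lambda$-smooth.*

*(a) For $s,t\in[0,1]$, $d(\gamma(t),\Phi_u^{t-s}\gamma(s))\le e^\lambda D_u(\gamma)$.*

*(b) If $\gamma(t)=\operatorname{Exp}_x(tv)$, then $\big|D_u(\gamma)-\|v-\nabla u(x)\|\big|\le\lambda\|v\|$.*

*(c) If $w$ is also $\lambda$-smooth and $\lambda\le1/4$, then*
$$d(\Phi_w\Phi_ux,\Phi_{u+w}x)\le4\lambda\big(\|\nabla u(x)\|+\|\nabla w(x)\|\big).$$

*Proof.* (a) As $\rho$ runs from $s$ to $t$, the curve $\Phi_u^{t-\rho}\gamma(\rho)$ joins the two points. Its velocity is $\mathrm D\Phi_u^{t-\rho}[\gamma'-\nabla u(\gamma)]$. Apply (2) and Cauchy–Schwarz.

(b) The field $\gamma'-\nabla u(\gamma)$ starts at $v-\nabla u(x)$. Its covariant derivative is $-\operatorname{Hess}u[\gamma']$, of norm at most $\lambda\|v\|$.

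(c) Put $p_t=\Phi_u^tx$ and $\gamma(t)=\Phi_w^tp_t$. Then
$$\gamma'-\nabla(u+w)(\gamma)=\mathrm D\Phi_w^t[\nabla u(p_t)]-\nabla u(\Phi_w^tp_t).$$
Fix $t$. Along $s\mapsto\Phi_w^sp_t$, the fields $J=\mathrm D\Phi_w^s[\nabla u(p_t)]$ and $\nabla u$ agree at $s=0$. Their covariant derivatives are $\operatorname{Hess}w[J]$ and $\operatorname{Hess}u[\nabla w]$. By (1) and (2), the displayed vector has norm at most
$$\lambda e^\lambda\big(\|\nabla u(p_t)\|+\|\nabla w(p_t)\|\big)\le\lambda(1+\lambda)e^{2\lambda}\big(\|\nabla u(x)\|+\|\nabla w(x)\|\big).$$
Apply (a) to the $2\lambda$-smooth function $u+w$, and note that $(1+\lambda)e^{4\lambda}\le4$. ∎

The squared distance on a general manifold is neither smooth nor convex. The key lemma says that, after a smooth function is added, it still lies between two paraboloids with a known center.

**Lemma 4.10 (Approximate paraboloid).** *Let $u$ be $\lambda$-smooth with $\lambda\le1/4$. Fix $y$, and put $q=\Phi_u^{-1}y$ and $\beta=11\lambda^2\|\nabla u(y)\|^2$. There is a number $K$ such that, for every $p$ and every minimizing geodesic $\gamma$ from $p$ to $y$,*
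$$\tfrac14d(p,q)^2-\beta\ \le\ \tfrac12D_u(\gamma)^2-\beta\ \le\ d(p,y)^2+2u(p)-K\ \le\ 3d(p,q)^2+\beta.\tag{11}$$

*Proof.* Let $\zeta(t)=\Phi_u^{t-1}y$ and $K=2u(y)-\int_0^1\|\nabla u(\zeta)\|^2$. Let $\omega$ be any $C^1$ curve from $p$ to $y$, and write $D=D_u(\omega)$. Expanding $D^2$ and using $\int\langle\omega',\nabla u(\omega)\rangle=u(y)-u(p)$ gives
$$\int_0^1\|\omega'\|^2+2u(p)-K=D^2-\int_0^1\big(\|\nabla u(\omega)\|^2-\|\nabla u(\zeta)\|^2\big).$$
Lemma 4.9(a) with $s=1$ gives $d(\omega(t),\zeta(t))\le e^\lambda D$. By (1) and (2), the last integrand has absolute value at most
$$\lambda e^\lambda D\,\big(2e^\lambda\|\nabla u(y)\|+\lambda e^\lambda D\big)\le\big(\tfrac14+\lambda^2e^{2\lambda}\big)D^2+4e^{4\lambda}\lambda^2\|\nabla u(y)\|^2\le\tfrac12D^2+\beta.$$
Therefore
$$\tfrac12D^2-\beta\le\int_0^1\|\omega'\|^2+2u(p)-K\le\tfrac32D^2+\beta.\tag{12}$$

Taking $\omega=\gamma$ proves the middle inequality of (11). The first follows from $d(p,q)\le e^\lambda D_u(\gamma)$ and $e^{2\lambda}\le2$.

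For the last, let $\chi$ be a minimizing geodesic from $p$ to $q$ and take $\omega(t)=\Phi_u^t\chi(t)$. This curve joins $p$ to $y$, so $d(p,y)^2\le\int\|\omega'\|^2$. Also $\omega'-\nabla u(\omega)=\mathrm D\Phi_u^t[\chi']$, so its defect is at most $e^\lambda d(p,q)$. Now use (12). ∎

*Proof of Theorem 4.7.* (a) Apply Lemma 4.10 with $u=h_i$, $y=y_i$ and $p=x$. By (2), $d(x,q)\le e^\lambda r_i$ and $d(x,y_i)\le e^\lambda\|\nabla h_i(x)\|+r_i$. By (1), $\beta\lesssim r_i^2$.

Let $v=\operatorname{Log}_xy_i$ and $\gamma(t)=\operatorname{Exp}_x(tv)$. Then (11) gives $D_u(\gamma)\lesssim r_i$. By Lemma 4.9(b),
$$\|v-\nabla h_i(x)\|\le D_u(\gamma)+\lambda\|v-\nabla h_i(x)\|+\lambda\|\nabla h_i(x)\|,$$
which proves (a).

(b) Put $o=\Phi_{\bar h}x$ and $u_i=h_i-\bar h$. The $u_i$ are $2\lambda$-smooth, and $\lambda\|\nabla\bar h(x)\|\le r$. Lemma 4.9(c) gives $d(\Phi_{u_i}o,\Phi_{h_i}x)\lesssim r_i+r$.

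Apply Lemma 4.10 to each pair $(u_i,y_i)$, obtaining $q_i$ and $\beta_i$. As in (a), (1) and (2) yield
$$d(o,q_i)\le e^{2\lambda}d(\Phi_{u_i}o,y_i)\lesssim r_i+r,\qquad\beta_i\lesssim(r_i+r)^2.$$
Now sum (11) over $i$, once at $p=m$ and once at $p=o$. The terms $u_i(p)$ cancel because $\sum_iu_i\equiv0$. Since $\sum_id(m,y_i)^2\le\sum_id(o,y_i)^2$, we get
$$\tfrac14\sum_id(m,q_i)^2\le3\sum_id(o,q_i)^2+2\sum_i\beta_i\lesssim kr^2.$$
The triangle inequality, averaged over $i$, gives $d(m,o)\lesssim r$. Finally apply (a) to the function $\bar h$ and the point $m$. ∎

#### 4.3.2. Projections without a tube condition

On Stiefel products, smoothness alone keeps all projections well conditioned.

**Lemma 4.11.** *Let $\mathcal M$ be a Stiefel product and let $u$ be $\lambda$-smooth with $\lambda\le1/8$. For $x\in\mathcal M$, put $\mathcal K_x=\{A:|A-x|\le1/2\}$.*

*(a) $|\nabla u|\le3\lambda$ everywhere. In particular, $x+\nabla u(x)$ and $\Phi_ux$ lie in $\mathcal K_x$.*

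*(b) $\|\Phi_ux-x-\nabla u(x)\|\le3\lambda\|\nabla u(x)\|$.*

*(c) $d(\mathcal PA,\mathcal PA')\le2\|A-A'\|$ for $A,A'\in\mathcal K_x$.*

*Proof.* (a) Along a closed geodesic of period $2\pi$ and speed $\rho$, the derivative of $u$ has mean zero and is $\lambda\rho^2$-Lipschitz. Its absolute value is therefore at most $\pi\lambda\rho^2/2$.

Let $X$ be a Stiefel block of $x$, let $G$ be the corresponding block of $\nabla u(x)$, and let $v$ be a unit vector. For unit vectors $a\perp\operatorname{range}X$ and $v'\perp v$, consider
$$X(I-vv^\top)+(Xv\cos t+a\sin t)v^\top\qquad\text{and}\qquad X\exp\big(t(v'v^\top-vv'^\top)\big).$$
Both curves have normal acceleration. They are closed geodesics of period $2\pi$, with speeds $1$ and $\sqrt2$.

Since $X^\top G$ is skew, the derivatives of $u$ at $t=0$ are $a^\top Gv$ and $2v'^\top X^\top Gv$, and also $X^\top Gv\perp v$. Hence $(I-XX^\top)Gv$ and $X^\top Gv$ both have norm at most $\pi\lambda/2$. So $\|Gv\|\le\pi\lambda/\sqrt2\le3\lambda$.

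(b) The ambient acceleration of a flow line has tangent part $\operatorname{Hess}u[\nabla u]$ and normal blocks $-XG^\top G$. By (a) and (2), its norm is at most $4\lambda e^\lambda\|\nabla u(x)\|$. Apply Taylor's formula.

(c) The set $\mathcal K_x$ is convex, and the singular values $s_j$ of its Stiefel blocks are at least $1/2$. Take a thin SVD $A=U\Sigma Q^\top$ of a block, and write $E=(UE_1+U_\perp E_2)Q^\top$. The derivative of the polar factor is
$$\mathrm D\mathcal P(A)[E]=(U\Omega+U_\perp E_2\Sigma^{-1})Q^\top,\qquad\Omega_{jl}=\frac{(E_1)_{jl}-(E_1)_{lj}}{s_j+s_l}.$$
Its norm is at most $2\|E\|$. Project the segment from $A$ to $A'$ and bound its length. ∎

#### 4.3.3. Local trajectories

Each of the steps (5a)–(5c), applied to a $\lambda$-smooth $w$ with $\lambda\le1/8$, satisfies
$$d(p^+,\Phi_wp)\le6\lambda\|\nabla w(p)\|.\tag{13}$$
For (5a), Lemma 4.9(a,b) gives the bound $\lambda e^\lambda\|\nabla w(p)\|$. For (5c), use Lemma 4.11.

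For (5b), a minimizer exists by coercivity, and the first variation formula gives $\operatorname{Log}_{p^+}p=-\nabla w(p^+)$. So $p$ is the geodesic step from $p^+$ for the function $-w$. It follows that $d(p^+,\Phi_wp)\le\lambda e^{2\lambda}\|\nabla w(p^+)\|$. By (1), $\|\nabla w(p^+)\|\le\|\nabla w(p)\|/(1-\lambda)$, which proves (13).

Summing errors step by step would lose the cancellation of the noise over the $\tau$ steps. The next lemma keeps it.

**Lemma 4.12 (A local run is one flow).** *Let client $i$ start at $p$ and take steps with $w_0,w_1,\dots$, reaching $p_1,p_2,\dots$. Put*
$$H_b=\sum_{j<b}w_j,\qquad\lambda_b=b\eta L,\qquad\ell_b(p)=b\eta\|\nabla f_i(p)\|+\eta\sigma_{\rm sg}\sqrt{b/B}.$$
*If $\lambda_b\le1/80$, then*
$$\|d(p_b,\Phi_{H_b}p)\|_{L^2}\le80\lambda_b\ell_b(p),\qquad\|d(p,p_b)\|_{L^2}\le3\ell_b(p).\tag{14}$$

*Proof.* The function $H_b$ is $\lambda_b$-smooth, and $\|\nabla H_b(p)\|_{L^2}\le\ell_b(p)$ by independence. So the second bound follows from the first and (2). We prove the first by induction on $b$, for all starting points at once. The case $b=1$ is (13).

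For $b\ge2$, write $b=b'+b''$ with $b',b''\le2b/3$. Put $u=H_{b'}$, $w=H_b-H_{b'}$ and $p'=p_{b'}$. By (2) and Lemma 4.9(c),
$$d(p_b,\Phi_{u+w}p)\le d(p_b,\Phi_wp')+e^{\lambda_b}d(p',\Phi_up)+4\lambda_b\big(\|\nabla u(p)\|+\|\nabla w(p)\|\big).$$
We bound the three terms in $L^2$.

Condition on the first $b'$ minibatches and apply the induction hypothesis at $p'$. By (1), the first term is at most
$$80\lambda_{b''}\|\ell_{b''}(p')\|_{L^2}\le80\lambda_{b''}\big(\ell_{b''}(p)+3\lambda_b\ell_b(p)\big).$$
The second term is at most $80e^{\lambda_b}\lambda_{b'}\ell_{b'}(p)$, and the third is at most $8\lambda_b\ell_b(p)$.

We have $\ell_{b'},\ell_{b''}\le\sqrt{2/3}\,\ell_b$ and $\lambda_{b'}+\lambda_{b''}=\lambda_b$. The sum is therefore at most
$$\Big(80\big(e^{\lambda_b}\sqrt{2/3}+3\lambda_b\big)+8\Big)\lambda_b\ell_b(p)\le80\lambda_b\ell_b(p).\qquad∎$$

#### 4.3.4. Bias quantification

Fix a round, condition on the past, and write $x=x_t$ and $\lambda=\alpha L\le1/80$. For client $i$, let $h_i=H_\tau$ and $\ell^{(i)}=\ell_\tau(x)$. Define $r_i$, $r$ and $\bar h$ as in Theorem 4.7, with averages over $S_t$.

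Let $\hat g=-\nabla\bar h(x)/\alpha$. This is the average at $x$ of all the sample gradients drawn in the round. The variance formula for sampling without replacement gives
$$\mathbb E\hat g=\nabla F(x),\qquad\mathbb E\|\hat g\|^2\le\|\nabla F(x)\|^2+V.\tag{15}$$
By (14), $\|r_i\|_{L^2}\le81\lambda\ell^{(i)}$. Hence
$$\mathbb Er^2\lesssim\lambda^2\bar\ell^2,\qquad\bar\ell^2:=\frac1n\sum_{i=1}^n(\ell^{(i)})^2\le2\alpha^2\big(\|\nabla F(x)\|^2+W\big).\tag{16}$$

**Lemma 4.13 (Aggregation bias).** *In both settings of Theorem 4.5,*
$$x_{t+1}=\operatorname{Exp}_x(-\alpha\hat g+\xi),\qquad\mathbb E\|\xi\|^2\lesssim\alpha^4L^2\big(\|\nabla F(x)\|^2+W\big).$$

*Proof.* By (16), it suffices to show $\|\xi\|\lesssim r$. For (6a) this is Theorem 4.7(b). For (6b), average Theorem 4.7(a).

For (6c) and (6d), let $A$ be the point that the server projects. A projected step with tangent vector $v$ moves by at most $2|v|$ in the seminorm $|\cdot|$. Indeed, the projection replaces each singular value $\sqrt{1+s^2}$ of $p+v$ by $1$, where $s\le|v|$. By Lemma 4.11(a), $|y_i-x|\le6\lambda$. The projector $P_x$ at most doubles $|\cdot|$, so $A\in\mathcal K_x$.

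By Lemma 4.11(b), $\|y_i-x-\nabla h_i(x)\|\le3r_i$. Since $P_x$ is a contraction that fixes $\nabla\bar h(x)$, both rules satisfy $\|A-x-\nabla\bar h(x)\|\le3r$. Lemma 4.11(b,c) then gives $d(\mathcal PA,\Phi_{\bar h}x)\le12r$. Apply Theorem 4.7(a) to $\bar h$ and $\mathcal PA$. ∎

#### 4.3.5. One-round descent and telescoping

*Proof of Theorem 4.5.* By (1) and Lemma 4.13,
$$F(x_{t+1})\le F(x)-\alpha\langle\nabla F(x),\hat g\rangle+\frac\alpha4\|\nabla F(x)\|^2+\Big(\frac1\alpha+L\Big)\|\xi\|^2+L\alpha^2\|\hat g\|^2.$$
Take expectations and use (15). If $c_0\le1/80$ is small enough, the terms in $\|\nabla F(x)\|^2$ are absorbed, and
$$\mathbb EF(x_{t+1})\le F(x)-\frac\alpha2\|\nabla F(x)\|^2+L\alpha^2V+O(\alpha^3L^2W).$$
Summing over $t$ gives (8). Substituting the stated $\alpha$ gives (9). ∎

#### 4.3.6. The convex case

Applying Lemma 4.13 directly would multiply the bias by the distance to $x_\star$, which gives a weaker rate. Instead, we show that the variance removed by the Fréchet mean cancels the spread of the clients up to third order in $\alpha$.

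*Proof of Theorem 4.6.* Put $\theta=0$ for proximal steps and $\theta=\eta L$ for geodesic steps.

*One step.* In both cases, $\|\operatorname{Log}_{p^+}p+\nabla w(p^+)\|\le\theta\|\nabla w(p)\|$. The first inequality of (3), based at $p^+$, gives
$$d(p^+,x_\star)^2\le d(p,x_\star)^2-d(p,p^+)^2+2\langle\operatorname{Log}_{p^+}p,\operatorname{Log}_{p^+}x_\star\rangle.$$
The function $w$ is concave, so
$$-\langle\nabla w(p^+),\operatorname{Log}_{p^+}x_\star\rangle\le w(p^+)-w(x_\star),\qquad 2\big(w(p^+)-w(p)\big)-d(p,p^+)^2\le\|\nabla w(p)\|^2.$$
Combining these,
$$d(p^+,x_\star)^2\le d(p,x_\star)^2+2\big(w(p)-w(x_\star)\big)+\|\nabla w(p)\|^2+2\theta\|\nabla w(p)\|\,d(p^+,x_\star).\tag{17}$$

*One client.* Write $\ell=\ell^{(i)}$, $\rho=d(x,x_\star)$, $\bar w=-\eta f_i$ and $a=\|\nabla w_0(x)\|_{L^2}$. Then $\tau\|\nabla\bar w(x)\|\le\ell$ and $\sqrt\tau a\le\ell$. We sum (17) along $p_0=x,\dots,p_\tau=y_i$ and bound the expectations of its last three terms.

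First, $w_j$ is independent of $p_j$. By concavity,
$$\mathbb Ew_j(p_j)=\mathbb E\bar w(p_j)\le\bar w(x)+\langle\nabla\bar w(x),\mathbb E\operatorname{Log}_xp_j\rangle.$$
By (14) and Theorem 4.7(a), $\|\mathbb E\operatorname{Log}_xp_j-j\nabla\bar w(x)\|\lesssim\lambda\ell$. So these terms contribute at most
$$-2\alpha\big(f_i(x)-f_i(x_\star)\big)+\tau(\tau-1)\|\nabla\bar w(x)\|^2+O(\lambda\ell^2).$$

Second, (1) and (14) give $\|\nabla w_j(p_j)\|_{L^2}\le a+3\lambda\ell/\tau\le2\ell/\sqrt\tau$. So the squared gradients contribute at most $\tau a^2+O(\lambda\ell^2)$.

Third, by Cauchy–Schwarz and $\theta\tau\le\lambda$, the last terms contribute at most
$$4\theta\sqrt\tau\,\ell(\rho+3\ell)\le\theta\rho^2+16\lambda\ell^2.$$

Since $\tau a^2+\tau(\tau-1)\|\nabla\bar w(x)\|^2=\mathbb E\|\nabla h_i(x)\|^2$, we obtain
$$\mathbb E\,d(y_i,x_\star)^2\le(1+\theta)\rho^2-2\alpha\big(f_i(x)-f_i(x_\star)\big)+\mathbb E\|\nabla h_i(x)\|^2+O(\lambda\ell^2).\tag{18}$$

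*Aggregation.* For vectors $(v_i)_{i\in S_t}$ with average $\bar v$, let $\operatorname{Var}(v_i)=\frac1k\sum_i\|v_i-\bar v\|^2$. Its square root is a seminorm, bounded by the root mean square. By (3) and Theorem 4.7(a),
$$\frac1k\sum_id(y_i,x_{t+1})^2\ge\operatorname{Var}(\operatorname{Log}_xy_i)\ge\operatorname{Var}(\nabla h_i(x))-O(r)\sqrt{\operatorname{Var}(\nabla h_i(x))}.$$
The last term has expectation $O(\lambda\bar\ell^2)$, by (16) and Cauchy–Schwarz. Moreover,
$$\operatorname{Var}(\nabla h_i(x))=\frac1k\sum_i\|\nabla h_i(x)\|^2-\alpha^2\|\hat g\|^2.$$
Insert this and (18) into the second inequality of (3). The terms $\|\nabla h_i(x)\|^2$ cancel, leaving
$$\mathbb E\,d(x_{t+1},x_\star)^2\le(1+\theta)\rho^2-2\alpha(F(x)-F_\star)+\alpha^2\mathbb E\|\hat g\|^2+O(\lambda\bar\ell^2).$$

By (1), $\|\nabla F(x)\|^2\le2L(F(x)-F_\star)$. Using (15) and (16), for small $c_0$ we get
$$\mathbb E\,d(x_{t+1},x_\star)^2\le(1+\theta)\rho^2-\alpha(F(x)-F_\star)+\alpha^2V+O(\alpha^3LW).$$
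Multiply by $(1+\theta)^{-t-1}$, which lies in $[1/e,1]$ because $\theta T\le1$. Summing over $t$ proves (10), and substituting the stated $\alpha$ gives the final bound. ∎

## 5. Examples

### 5.1. Subspace learning on the Stiefel manifold

Let $f_i(X;\Sigma)=-\frac12\operatorname{tr}(X^\top\Sigma X)$ on $\mathrm{St}(N,N')$, with covariance samples $0\preceq\Sigma\preceq I$. Its Hessian form is
$$-\operatorname{tr}(\xi^\top\Sigma\xi)+\operatorname{tr}(X^\top\Sigma X\,\xi^\top\xi),$$
so $L=1$ in every dimension. For $N\ge2N'$, sample gradients can have norm $\sqrt{N'}/2$, and the tube condition of [4] then requires $\alpha=O(1/\sqrt{N'})$. Theorem 4.5 covers RFedProj and RFedRL for all $\alpha\le c_0$.

### 5.2. Robust scatter estimation on SPD matrices

The $N\times N$ SPD matrices with the affine-invariant metric form a Hadamard manifold. Tyler's loss [20] is
$$f_i(X;z)=\log(z^\top X^{-1}z)+\tfrac1N\log\det X,\qquad z\ne0.$$
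By invariance, it suffices to check the assumptions at $X=I$. The gradient there is $I/N-zz^\top/\|z\|^2$, of norm less than $1$. The second derivative along $\exp(tA)$ is a weighted variance of the eigenvalues of $A$, so it lies in $[0,\|A\|^2/2]$.

Thus the loss is convex, $L=1/2$, and $\sigma,\sigma_{\rm sg}\le1$, however the data are split among clients. Whenever a minimizer exists, Theorem 4.6 with its stated local steps gives the error
$$O\Big(\frac{R^2}T+\frac R{\sqrt{kT}}+\Big(\frac{R^2}T\Big)^{2/3}\Big).$$
The constant does not depend on $N$, and the iterates need not be confined to a bounded set.

### 5.3. A cone on which averaging gains nothing

*Proof of Proposition 4.8.* We construct two instances.

*A cone.* Put
$$\varepsilon^2=\min\Big\{\frac{\eta L\sigma_{\rm sg}^2}{54},\frac{L\Delta}3\Big\},\qquad\rho_0=\frac{3\varepsilon}L,\qquad s^2=\frac{6-\eta L}{\eta L}\,\varepsilon^2\le\frac{\sigma_{\rm sg}^2}9.$$
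Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1-\eta L/3$. Then
$$\rho_0\cos\vartheta=\rho_0-\eta\varepsilon,\qquad\rho_0\sin\vartheta=\eta s.\tag{19}$$

Take the circular cone of total angle $\vartheta$, and let $\rho$ be the distance to its apex. Close the part $\rho_0/4\le\rho\le2\rho_0$ with two smooth caps, obtaining a compact surface in $\mathbb R^3$. Let $x_0$ be a point with $\rho=\rho_0$.

Choose a smooth $\varphi$ whose derivative is supported in $[\rho_0/2,3\rho_0/2]$ and which satisfies
$$0\le\varphi'\le\varepsilon=\varphi'(\rho_0),\qquad|\varphi''|\le3\varepsilon/\rho_0=L.$$
Let $F=\varphi(\rho)$, extended by constants on the caps. Its Hessian eigenvalues are $\varphi''$ and $\varphi'/\rho$, so $F$ is $L$-smooth. Its oscillation is at most $\varepsilon\rho_0\le\Delta$.

Let $\psi$ be a smooth function with $\|\nabla\psi\|\le3$ whose gradient at $x_0$ is a unit angular vector. A linear function times a cutoff, in a small flat disc around $x_0$, will do. Take the sample losses $F\pm s\psi$ with equal probabilities. They satisfy Assumption 4.2.

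Unroll the cone so that $x_0=(\rho_0,0)$. By (19), a geodesic step from $x_0$ follows a chord to $(\rho_0\cos\vartheta,\pm\rho_0\sin\vartheta)$. This chord stays in the conical part, and its endpoint is $x_0$ again. Every client therefore returns $x_0$. For all $t$,
$$\|\nabla F(x_t)\|^2=\varepsilon^2\gtrsim\min\{\eta L\sigma_{\rm sg}^2,L\Delta\}.$$

*A circle.* Now let $\varepsilon^2$ be a small absolute multiple of $\min\{\Delta/(\eta\tau T),L\Delta\}$. On a long circle there is an $L$-smooth $F$ with slope $\varepsilon$ on an arc of length $\eta\tau T\varepsilon$, and with oscillation $\eta\tau T\varepsilon^2+O(\varepsilon^2/L)\le\Delta$. Use exact gradients and start at the top of the arc. All iterates stay on the arc, so $\|\nabla F(x_t)\|^2=\varepsilon^2$.

The larger of $\eta L\sigma_{\rm sg}^2$ and $\Delta/(\eta\tau T)$ is at least their geometric mean, $\sigma_{\rm sg}\sqrt{L\Delta/(\tau T)}$. So one of the two instances gives the claim. ∎

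## 6. Conclusion

For smooth sample losses with bounded noise and heterogeneity, intrinsic federated averaging obeys the standard Euclidean nonconvex bound on every complete manifold. The projection rules of [4] obey the same bound on Stiefel products. Fréchet averaging with proximal or sufficiently small explicit steps obeys the Euclidean convex bound on Hadamard manifolds. The cone shows that geometry can matter once the noise is no longer the gradient of a uniformly smooth function.

The intrinsic results assume exact minimizing logarithms and global Fréchet means, and we do not address the cost of computing them. The analysis does not cover adaptive optimizers such as Adam, or nonsmooth layers such as eigenvalue rectification. We also do not know whether the condition $\eta LT\le1$ in Theorem 4.6 can be removed.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, Communication-efficient learning of deep networks from decentralized data, AISTATS, 2017.

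[2] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh, SCAFFOLD: Stochastic controlled averaging for federated learning, ICML, 2020.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich, A unified theory of decentralized SGD with changing topology and local updates, ICML, 2020.

[4] T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, Projection-based Riemannian federated learning with partial participation, preprint.

[5] J. Li, S. Ma, Federated learning on Riemannian manifolds, arXiv:2206.05668.

[6] Z. Huang, W. Huang, P. Jawanpuria, B. Mishra, Federated learning on Riemannian manifolds with differential privacy, arXiv:2404.10029.

[7] Z. Huang, W. Huang, P. Jawanpuria, B. Mishra, Riemannian federated learning via averaging gradient streams, arXiv:2409.07223.

[8] J. Zhang, J. Hu, A. M.-C. So, M. Johansson, Nonconvex federated learning on compact smooth submanifolds with heterogeneous data, NeurIPS, 2024.

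[9] T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, A. Bellet, Projection-based federated learning on compact submanifolds with geometry-independent differential privacy, arXiv:2610.33712.

[10] D. T. Nguyen, C. A. Uribe, On the finite-time analysis of intrinsic decentralized Riemannian optimization, arXiv:2612.47449.

[11] N. Boumal, P.-A. Absil, C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, IMA J. Numer. Anal. 39 (2019).

[12] Y. Cai, M. I. Jordan, T. Lin, A. Oikonomou, E.-V. Vlatakis-Gkaragkounis, Curvature-independent last-iterate convergence for games on Riemannian manifolds, preprint, 2023.

[13] M. Bačák, Computing medians and means in Hadamard spaces, SIAM J. Optim. 24 (2014).

[14] Z. Cai, E. Sahinoglu, S. Shahrampour, Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds, arXiv:2609.13646.

[15] H. Zhang, S. Sra, First-order methods for geodesically convex optimization, COLT, 2016.

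[16] J. Cheeger, T. H. Colding, Lower bounds on Ricci curvature and the almost rigidity of warped products, Ann. of Math. 144 (1996).

[17] K. Lê, A stochastic sewing lemma and applications, Electron. J. Probab. 25 (2020).

[18] C. Criscitiello, N. Boumal, Curvature and complexity: Better lower bounds for geodesically convex optimization, COLT, 2023.

[19] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, Contemp. Math. 338 (2003).

[20] D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987).
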